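\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}

\title{Asymptotically exact likelihoods and the limits of filtering in compartmental models of epidemics with transmission noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compartmental models with random transmission rates are usually fitted by sequential Monte Carlo. We find their likelihood in large populations and determine when their hidden states can be tracked. The model has $J$ coupled populations of size of order $n$, observed for $T$ steps through binomial reporting. The transmission noise has a smooth density, individuals progress independently once infected, and births and imported infections are of order $n$. The answers depend on the generating function $D$ of the delay from infection to report, which is assumed not to vanish on the unit circle.

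First, a likelihood obtained by deconvolution is within squared Hellinger distance $CJT/n$ of the exact one, with no weak-coupling condition. It has one latent variable per population for each zero of $D$ in the unit disc, whatever the value of $T$. Second, the states can be estimated consistently at some fixed lag, uniformly in time, if and only if $D$ has no zero in the punctured disc. Otherwise accuracy is lost after order $\log n$ steps. For simple zeros and $JT\le cn$ we find the optimal error for infections at every time and lag, up to constants. Third, when such a zero exists, properly weighted particle filters with bounded lookahead need at least $n^{J/2-o(1)}$ particles, for fixed $J$ and horizons between $C\log n$ and a small power of $n$. This holds for every proposal, and includes filters built on Poisson Approximate Likelihoods. Such a zero occurs in SEIR models with time-aggregated reports of removals, for instance with measles parameters.
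\end{abstract}

\section{Introduction}

A compartmental model describes an epidemic by the numbers of individuals in finitely many disease states. Surveillance reveals only some of these numbers, late and incompletely, so the likelihood is a sum over hidden histories. Whitehouse, Whiteley and Rimella \cite{WWR} replaced this sum by a cheap recursion, the Poisson Approximate Likelihood (PAL). For a fixed number of time steps, they proved that its filter is accurate and its maximiser consistent as the population size $n$ grows.

Models that fit real data usually also have random transmission rates \cite{BHIK}, and this source of over-dispersion does not average out. In \cite[Section 6]{WWR} it is integrated out by sequential Monte Carlo, giving the PALSMC algorithm. Those authors suggest that a large population should still help: given the noise, the model falls under their theory, so the noise itself should become estimable. Three questions are left open. What is the exact likelihood of such a model when $n$ is large? Can the hidden epidemic be tracked throughout a long record? Can the Monte Carlo effort be kept independent of $n$?

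A small example shows the difficulty. Suppose that an infection is reported in its own period with probability $1/3$, and in the next with probability $2/3$. Infections $b_t$ and reports $y_t$, divided by $n$, satisfy
\[
y_t=\tfrac13b_t+\tfrac23b_{t-1}+O(n^{-1/2}).
\]
The forward recursion $b_t=3y_t-2b_{t-1}$ recovers each $b_t$ as $n\to\infty$. But it doubles the error at every step, so it is useless after $\log_2\sqrt n$ steps. The backward recursion halves the error, but needs the unknown last value. The cause is the zero of $D(z)=\frac13+\frac23z$ at $-\frac12$. We prove that neither the nonlinear dynamics of an epidemic nor the discreteness of its counts supplies the missing value. We also prove that this value is all that must be integrated out to obtain the likelihood.

PALSMC works as follows.
\begin{enumerate}
\item Sample the transmission noise forwards in time.
\item Run the PAL recursion along each sample.
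\item Weight and resample, so integrating over $JT$ noise variables for $J$ populations and $T$ steps.
\end{enumerate}
Our construction has these steps instead.
\begin{enumerate}
\item Find the $k$ zeros of the delay generating function $D$ in the unit disc.
\item Recover the infections in each population, up to $k$ terminal values, by one forward and one backward filter.
\item Evaluate their density in the infinite-population model, and a Gaussian density for the residuals.
\item Integrate over the $kJ$ terminal values.
\end{enumerate}

Section \ref{sec:models} defines the model. The main restrictions are that the transmission noise is smooth, that only infection depends on the state of the population, that births and imported infections are of order $n$, and that $D$ has no zero on the unit circle. The coupling between populations need not be weak or local, and the nonlinear dynamics need not be stable. Section \ref{sec:deconv} constructs the likelihood. Section \ref{sec:results} answers the three questions. Theorem \ref{thm:lik} shows that the ratio of this likelihood to the exact one tends to one in probability when $JT=o(n)$. Theorem \ref{thm:filter} gives the limits of filtering and smoothing. Theorem \ref{thm:smc} bounds the necessary number of particles in terms of the lookahead. Section \ref{sec:discussion} shows that zeros in the disc arise in a standard model, and discusses limitations. Proofs are in the appendices.

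\section{Connections to the literature}

\subsubsection*{Approximate likelihoods and over-dispersion}
The consistency theory of \cite{WWR}, and its extension to individual-based models \cite{CAL}, concern a fixed horizon. So does the filtering theorem of Whitehouse \cite{W25}, who treats random reporting probabilities by Laplace approximation. These results do not compare the approximate likelihood with the exact one. Numerical comparisons are made in \cite{HAI,HHI}, and the latter finds a positive bias in the lookahead scheme used for measles in \cite{WWR}. The Gaussian factor in our likelihood is a linear noise approximation \cite{FGS}, taken conditionally on the infections.

\subsubsection*{Deconvolution and non-minimum-phase systems}
Recovering infections from delayed reports is the subject of back-calculation \cite{BG}. Fitting a transmission model to reconstructed counts is the idea of the TSIR method \cite{FG}, and Corollary \ref{cor:plug} justifies a procedure of this kind. The difficulty of deconvolving the most recent reports is well documented \cite{JCT}.

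The role of zeros is classical for linear systems, where those in the disc are called non-minimum-phase. They prevent perfect filtering as the observation noise vanishes \cite{KS}, they are created by sampling \cite{AHS}, and they cause a gain of entropy under arbitrarily small disturbances \cite{DMO}. Two-sided inversion is used for non-Gaussian moving averages in \cite{LR}. We borrow these ideas. Our contribution is to prove results about the exact law of a nonlinear, integer-valued epidemic, with explicit dependence on $n$, $J$ and $T$, and with lower bounds that apply to all estimators.

\subsubsection*{Limits of sequential Monte Carlo}
Particle filters can need a sample size exponential in the dimension \cite{BBL}. Block filters avoid this under locality and mixing conditions \cite{RvH,NI}. Lookahead is reviewed in \cite{LCL}, and proposals for small observation noise are developed in \cite{ZBCJK}. A lower bound for methods without lookahead, nearly logarithmic in the horizon, is proved in another setting in \cite{Gol}. Our Definition \ref{def:smc} is in the same spirit as the class of methods used there.

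\section{Models}\label{sec:models}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $e_i$ for a coordinate vector and $\mathbf 1$ for a vector of ones. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $\|\cdot\|_2$ is an $L^2$ norm. In $x_t^{j,i}$ the indices are time $t$, unit $j$ and compartment $i$. We omit $j$ when treating one unit. The Hellinger distance is given by $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It bounds total variation and does not increase under maps. Its square is jointly convex and is subadditive over products.

\subsection{Latent compartmental model}
There are $J$ units, such as cities, each with $m$ compartments. Compartment 1 holds susceptibles, and newly infected individuals enter compartment 2. Let $K$ be a substochastic $m\times m$ matrix, and put $A=K^\top$ and $v=e_2-e_1$. The initial counts $X_0^j=nx_0^j$ are deterministic. Given the past, step $t$ proceeds independently in each unit.
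\begin{enumerate}
\item An infection probability $P_t^j$ is drawn from a density $g_t^j(\cdot\mid X_{t-1}/n)$ on $(0,1)$, which may depend on all units.
\item There are $B_t^j\sim\mathrm{Bin}(X_{t-1}^{j,1},P_t^j)$ infections, giving $\bar X_t^j=X_{t-1}^j+vB_t^j$.
\item Each individual in compartment $i$ independently moves to $i'$ with probability $K_{ii'}$, and leaves with the remaining probability.
\item Independent Poisson numbers of immigrants, with mean vector $n\alpha_t^j$, are added. This gives $X_t^j$.
\end{enumerate}

For a real array $b=(b_t^j)$, define $\bar x_t(b)$ and $x_t(b)$ in each unit by
\begin{equation}\label{eq:lin}
\bar x_t=x_{t-1}+vb_t,\qquad x_t=A\bar x_t+\alpha_t .
\end{equation}
Write $s_t^j=x_{t-1}^{j,1}(b)$, and call $b$ \emph{feasible} if $0\le b_t^j\le s_t^j$ for all $t,j$. The \emph{infinite-population model} sets $b_t^j=s_t^jP_t^j$, with $P_t^j$ drawn from $g_t^j(\cdot\mid x_{t-1}(b))$. Its infections have density
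\begin{equation}\label{eq:f}
f_T(b)=\prod_{t=1}^T\prod_{j=1}^J\frac1{s_t^j}\,
g_t^j\Big(\frac{b_t^j}{s_t^j}\,\Big|\,x_{t-1}(b)\Big)
\end{equation}
on the feasible set, and zero elsewhere. We write $f=f_T$.

\subsection{Observation model}
For each $i$ in a nonempty set $O$ of $m'$ compartments we observe
\[
Y_t^{j,i}\sim\mathrm{Bin}(X_t^{j,i},q_t^{j,i}),
\]
independently given the latent process. Incidence data are included by giving a separate compartment to individuals who have just made the reported transition. The exact likelihood is $p(Y)$, where $Y=Y_{1:T}$.

To work with densities, add independent uniform variables $U_t^{j,i}$ on $(0,1)$ and put
\[
y_t^{j,i}=(Y_t^{j,i}+U_t^{j,i})/(nq_t^{j,i}).
\]
Then $y$ determines $Y$, and its density is $p(Y)\prod_{t,j,i}nq_t^{j,i}$.

Call a compartment \emph{visible} if $O$ can be reached from it under $K$ in zero or more steps. We shall assume that compartment 1 is not visible. Let $\Pi$ select the coordinates in $O$, and define
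\[
d_s=\Pi A^{s+1}v=\Pi A^{s+1}e_2,\qquad D(z)=\sum_{s\ge0}d_sz^s .
\]
The entries of $d_s$ are the probabilities of occupying the observed compartments $s$ steps after infection. With $o_t=\Pi x_t(0)$, we have
\[
\Pi x_t(b)=o_t+(Db)_t,\qquad (Db)_t:=\sum_{s=0}^{t-1}d_sb_{t-s}.
\]
A zero of $D$ means a common zero of its $m'$ entries. Let $z_1,\dots,z_k$ be the zeros in the open unit disc, with multiplicity. Let $\ell\ge0$ be the multiplicity of the origin, which is the minimum delay. Let $\cZ$ be the set of nonzero $z_i$.

\subsection{Assumptions}
The following hold throughout, with fixed constants $c_0,C_0>0$ and $\delta\in(0,1)$.

\begin{assumption}\label{as:K}
The row sums of $K$ are at most $\delta$. Compartment 1 is not visible. Every visible compartment can be reached from compartment 2.
\end{assumption}

\begin{assumption}\label{as:size}
All reporting probabilities lie in $[c_0,1-c_0]$. All entries of $\alpha_t^j$ and $x_0^j$ are at most $C_0$. We have $\alpha_t^{j,1},\alpha_t^{j,2}\ge c_0$, and $x_0^{j,i}\ge c_0$ if $i=1$ or $i$ is visible.
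\end{assumption}

\begin{assumption}\label{as:noise}
The function $\psi_t^j(a,x)=g_t^j(a\mid x)^{1/2}$, extended by zero for $a\notin(0,1)$, is continuously differentiable on $\R\times\R^{mJ}$. In $L^2(da)$, for all $t,j,l,x$,
\[
\|\partial_a\psi_t^j(\cdot,x)\|_2\le C_0,\qquad
\|\nabla_{x^l}\psi_t^j(\cdot,x)\|_2\le\beta_{jl},
\]
where the matrix $(\beta_{jl})$ has operator norm at most $C_0$.
\end{assumption}

\begin{assumption}\label{as:circle}
$D$ has no zero on the unit circle.
\end{assumption}

Assumption \ref{as:size} keeps the infection present at all times. Assumption \ref{as:noise} covers gamma noise of the kind used in \cite{WWR}:
\[
P_t^j=1-\exp\{-\xi_t^j\lambda_t^j(X_{t-1}/n)\},\qquad \xi_t^j\sim\mathrm{Gamma}(\sigma,\sigma).
\]
It suffices that $\sigma>3$, and that the force of infection $\lambda_t^j$ is continuously differentiable, takes values in a fixed compact subinterval of $(0,\sigma/3)$, and has $|\nabla_{x^l}\lambda_t^j|$ bounded by a matrix of bounded operator norm. Indeed $\psi$ behaves as $a^{(\sigma-1)/2}$ at zero and, up to logarithms, as $(1-a)^{(\sigma/\lambda-1)/2}$ at one. Seasonal mass-action and gravity couplings with bounded row and column sums qualify, once $\lambda$ is smoothly truncated to such an interval.

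Unless stated otherwise, positive constants $c,C$ depend only on $K,O,\delta,c_0,C_0$. They do not depend on $n$, $J$ or $T$.

\section{Deconvolution recursions and the approximate likelihood}\label{sec:deconv}

\subsection{Recovering the infections}
Put $\Phi(z)=\prod_{i=1}^k(z-z_i)=\sum_{s=0}^k\phi_sz^s$. This is a real polynomial with $\phi_k=1$.

\begin{lemma}\label{lem:W}
There is a real rational $m'\times m'$ matrix $W(z)=\sum_{s\ge0}W_sz^s$ such that $W(z)D(z)=\Phi(z)e_1$, and neither $W$ nor $W^{-1}$ has a pole in the closed unit disc.
\end{lemma}

If $m'=1$, then $W=\Phi/D$. The following algorithm is run separately in each unit, for $T>k$.

\medskip\noindent\textbf{Algorithm 1 (Deconvolution).} The inputs are $y_{1:T}$ and $u\in\R^k$.
\begin{enumerate}
\item For $t=1,\dots,T$, set $\tilde y_t=\sum_{s=0}^{t-1}W_s(y_{t-s}-o_{t-s})$.
\item Set $(\hat b_{T-k+1},\dots,\hat b_T)=u$.
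\item For $t=T,\dots,1$, set $\hat b_{t-k}=\tilde y_t^{\,1}-\sum_{s=0}^{k-1}\phi_s\hat b_{t-s}$.
\item Return $\hat b=(\hat b_1,\dots,\hat b_T)$ and the residual vector $r$, which consists of $\hat b_{1-k},\dots,\hat b_0$ and all $\tilde y_t^{\,i}$ with $2\le i\le m'$.
\end{enumerate}
Let $h(u)$ be the sequence produced by steps 2 and 3 when $\tilde y=0$.

\begin{lemma}\label{lem:alg}
The map $(y,u)\mapsto(\hat b,r)$ is an affine bijection with Jacobian $|\det W_0|^T$. There are matrices $E$ and $R$ with the following property. If $y=o+Db+w$, and $u^*$ denotes the last $k$ entries of $b$, then
\begin{equation}\label{eq:alg}
\hat b_s(y,u)=b_s+(Ew)_s+h_s(u-u^*)\quad(1-k\le s\le T),\qquad r(y,u^*)=Rw,
\end{equation}
where $b_s=0$ for $s\le0$. The matrix $R$ is surjective, and for some $\rho_0<1$ independent of $T$,
\[
|E_{s,t}|\le C\rho_0^{|s-t|},\qquad |h_s(u)|\le C\rho_0^{T-s}|u| .
\]
\end{lemma}

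\subsection{Computing the likelihood}
Let $\Xi_i=\mathrm{diag}(Ae_i)-Ae_i(Ae_i)^\top$, the covariance of one move from compartment $i$. For feasible $b$ and independent standard normal $\omega_{t,i}\in\R^m$ and $\omega'_{t,i}\in\R$, define in each unit
\begin{equation}\label{eq:lna}
\begin{aligned}
\zeta_t&=A\zeta_{t-1}+\sum_{i\text{ visible}}\{\bar x_t^i(b)\,\Xi_i\}^{1/2}\omega_{t,i}
+\mathrm{diag}(\alpha_t)^{1/2}\omega_{t,0},&&\zeta_0=0,\\
w_t^i&=\zeta_t^i+\{x_t^i(b)(1-q_t^i)/q_t^i\}^{1/2}\omega'_{t,i},&&i\in O.
\end{aligned}
\end{equation}
Let $\Gamma^j(b)$ be the covariance matrix of $Rw^j$. It is affine in $b^j$. It is nonsingular because $R$ is surjective and the variances in the second line are positive (Lemma \ref{lem:bounds}). Define
\begin{equation}\label{eq:L}
\cL(y,u)=|\det W_0|^{JT}\,f(\hat b)\prod_{j=1}^J\mathcal N\big(r^j;0,\Gamma^j(\hat b)/n\big),
\qquad \cL(y)=\int_{\R^{kJ}}\cL(y,u)\,du,
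\end{equation}
where $\mathcal N$ is the normal density, and $\cL(y,u)=0$ if $\hat b$ is infeasible. By Lemma \ref{lem:alg} these are probability densities. The \emph{deconvolution likelihood} is
\[
\hat p=\cL(y)\Big/\prod_{t,j,i}nq_t^{j,i}.
\]
Evaluating $\cL(y,u)$ takes $JT$ evaluations of $g$ and linear algebra within each unit. The number of operations does not depend on $n$. If $k=0$ there is no integral. If also $m'=1$ there is no Gaussian factor, and $\cL(y)=d_0^{-JT}f(\hat b)$.

\section{Accuracy of the likelihood and limits of filtering}\label{sec:results}

\subsection{Main approximation theorem}

\begin{theorem}\label{thm:lik}
Under Assumptions \ref{as:K}--\ref{as:circle}, for all $n,J\ge1$ and $T>k$,
\[
H^2\big(\mathrm{Law}(y),\cL\big)\le C\,\frac{JT}{n}.
\]
In particular $\E\big(\sqrt{\hat p/p(Y)}-1\big)^2\le CJT/n$, so $\hat p/p(Y)\to1$ in probability if $JT/n\to0$.
\end{theorem}

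The error in the whole log-likelihood therefore vanishes, without normalisation by $n$, $J$ or $T$. The first consequence needs no identifiability condition.

\begin{corollary}\label{cor:bayes}
Let the model and the choice of $W$ depend measurably on a parameter with a fixed prior. Suppose the assumptions hold at each parameter value, with constants that may depend on that value. If $JT/n\to0$, the total variation distance between the exact posterior and the posterior based on $\hat p$ tends to zero in probability under the prior predictive law.
\end{corollary}

If only the transmission mechanism $g$ is unknown, the integral in \eqref{eq:L} can be avoided by discarding a few steps.

\begin{corollary}\label{cor:plug}
There is $C_1$ such that, if $n\ge2$ and $T>L:=\lceil C_1\log n\rceil$, then
\[
H^2\big(\mathrm{Law}(\hat b_{1:T-L}(y,0)),\,f_{T-L}\big)\le CJT/n .
\]
Conversely, a randomisation that does not depend on $g$ turns a draw from $f_T$ into a variable whose law is within squared Hellinger distance $CJT/n$ of $\mathrm{Law}(y)$.
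\end{corollary}

So, when $K,\alpha,q,x_0$ are known and $JT=o(n)$, contact rates, spatial coupling and noise variance can be fitted by applying the complete-data likelihood \eqref{eq:f} to the deconvolved series. The data are asymptotically at least as informative as $T-L$ fully observed steps of the infinite-population model, and at most as informative as $T$ such steps.

\subsection{Filtering and smoothing}
For $1\le t\le T$, put $\varrho_n(t,T)=1$ if $T-t<\ell$. Otherwise put
\[
\varrho_n(t,T)=n^{-1/2}+\max_{z\in\cZ}\ \min\big\{|z|^{T-t},\ n^{-1/2}|z|^{-t}\big\},
\]
where an empty maximum is zero. For $z\in\cZ$, let
\[
\tau_z=\Big\lceil\frac{\log n}{2\log(1/|z|)}\Big\rceil .
\]

\begin{theorem}\label{thm:filter}
Let Assumptions \ref{as:K}--\ref{as:circle} hold, and fix a unit $j$. Estimators are functions of $Y_{1:T}$ and may use all model parameters.
\begin{enumerate}
\item[(i)] Suppose that the zeros in $\cZ$ are simple. For all $n,J$, $T>k$ and $t\le T$, there is an estimator of $B_t^j/n$ with root mean square error at most $C\varrho_n(t,T)$. It is an affine function of the data from unit $j$ and does not depend on $g$.
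\item[(ii)] If $JT\le cn$, every estimator of $B_t^j/n$ has error at least $c\varrho_n(t,T)$ with probability at least $1/3$.
\item[(iii)] Let $z\in\cZ$, $n\ge2$ and $J\log n\le cn$. For every $T\ge\tau_z$ and $0\le L<\tau_z$, every estimator of $B_{T-L}^j/n$ has error at least $c|z|^L$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dich}
Fix $J$ and a lag $L\ge0$. The state $X_{T-L}/n$ can be estimated from $Y_{1:T}$ with error tending to zero in probability as $n\to\infty$, uniformly in $T>L$, if and only if $\cZ$ is empty and $L\ge\ell$.
\end{corollary}

For fixed $T$, the rate $\varrho_n$ is $n^{-1/2}$ at every lag of at least $\ell$, as suggested in \cite{WWR}. If $\cZ$ is nonempty, however, accuracy at any fixed lag is lost after $\min_z\tau_z$ steps and does not return.

\subsection{The cost of sequential Monte Carlo}
We consider two target measures $\gamma_Y$ on latent paths. In each, the first $t$ steps of a path, together with $Y_{1:t}$, determine scaled infections $b'_{1:t}$.

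For the \emph{exact target}, a path is $(P,B,X)_{1:T}$ and $b'=B/n$. The measure $\gamma_Y$ is the joint probability of the path and the observed data, so its total mass is $p(Y)$.

For the \emph{PAL target}, a path is $P_{1:T}$. Start from $\bar\lambda_0=nx_0$, draw $P_t^j$ from $g_t^j(\cdot\mid\bar\lambda_{t-1}/n)$, and in each unit set
\begin{equation}\label{eq:pal}
\begin{aligned}
b'_t&=P_t\bar\lambda_{t-1}^1/n,&
\lambda_t&=A(\bar\lambda_{t-1}+nvb'_t)+n\alpha_t,\\
\mu_t^i&=q_t^i\lambda_t^i\quad(i\in O),&
\bar\lambda_t&=\lambda_t+\Pi^\top(Y_t-\mu_t).
\end{aligned}
\end{equation}
Weight the path by $\prod_{t,j,i}\mathrm{Pois}(Y_t^{j,i};\mu_t^{j,i})$. The total mass is the quantity estimated by PALSMC.

\begin{definition}\label{def:smc}
A sequential sampler with $N$ particles and lookahead $L$ returns $N$ paths with nonnegative weights, such that:
\begin{enumerate}
\item[(a)] given $Y$, the expected total weight of the paths in any set $\mathcal S$ is $\gamma_Y(\mathcal S)$;
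\item[(b)] for each $t\le T-L$, the first $t$ steps of every returned path belong to a list of $N$ candidates, which is a function of $Y_{1:t+L}$ and of randomness independent of the model.
\end{enumerate}
Its likelihood estimate $\hat Z$ is the sum of the weights.
\end{definition}

This includes PALSMC and the usual particle filters, with any valid proposal and any unbiased resampling scheme. It excludes biased methods such as block filters, and methods that revise a path more than $L$ steps back. Define
\[
\kappa(\nu)=\sum_{z\in\cZ}\max\Big\{\frac12-\nu\log\frac1{|z|},\ 0\Big\}.
\]

\begin{theorem}\label{thm:smc}
Let Assumptions \ref{as:K}--\ref{as:circle} hold. Fix $J$, $\nu\ge0$ and $0\le\kappa'<J\kappa(\nu)$. There are $\eta>0$ and $C_2$, which may depend on these, with the following property. Let $n\to\infty$ with
\[
C_2\log n\le T\le n^\eta,\qquad L\le\nu\log n,\qquad N\le n^{\kappa'}.
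\]
Then, for either target and any sequential sampler with $N$ particles and lookahead $L$,
\[
\PP\big(\hat Z\le e^{-n^\eta}p(Y)\big)\to1 .
\]
\end{theorem}

With bounded lookahead, $n^{J|\cZ|/2-o(1)}$ particles are therefore necessary, even at the true parameter value.

\subsection{Outline of the proofs}
The \emph{Gaussian model} draws $b$ from $f$ and sets $y^G=o+Db+n^{-1/2}w$, with $w$ given by \eqref{eq:lna}.

\paragraph*{Removing the discreteness.}
We first show that infections and data are jointly close in Hellinger distance to $(b,y^G)$. The transmission noise masks the effect of demographic fluctuations on later infections. The reporting noise masks the error of a Gaussian coupling of those fluctuations. We compare the two models at the same infection history, so only the stable recursion \eqref{eq:lin} propagates errors. This is why the bound is linear in $T$.

\paragraph*{Absorbing the noise.}
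Deconvolution returns $b+n^{-1/2}Ew$ in place of $b$. This is a volume-preserving shear of the pair formed by the infections and the noise. A Fisher information bound shows that it hardly changes their joint law, which gives Theorem \ref{thm:lik}.

\paragraph*{Perturbations that the data cannot detect.}
If $D(z)=0$, adding a multiple of $z^{T-t}$ to $b_t$ changes the mean of the data by only $O(|z|^T)$. Once this is below $n^{-1/2}$, a shift of the reporting noise cancels it. One such direction gives the lower bounds of Theorem \ref{thm:filter}. A volume bound over all of them gives Theorem \ref{thm:smc}.

\section{Discussion and examples}\label{sec:discussion}

\subsection{Aggregated reports in an SEIR model}
Take the reporting period as the unit of time. Suppose that an infection occurs at a uniform time $U$ within its period. It is followed by independent exponential latent and infectious periods $T_E$ and $T_I$, and removals are reported. Let $\rho$ and $\gamma$ be the rates of leaving these two stages, including a positive death rate. At the ends of periods this is a model of our form, with compartments for susceptible, newly infected, exposed, infectious, newly removed and removed individuals. The coefficient $d_s$ is proportional to $\PP(\lfloor U+T_E+T_I\rfloor=s)$.

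\begin{proposition}\label{prop:seir}
If $\rho\gamma\le\pi^2$, then Assumption \ref{as:circle} holds, $k=1$ and $-1<z_1<0$.
\end{proposition}

\begin{proof}
The triangular wave has the Fourier series
\[
\E(-1)^{\lfloor U+x\rfloor}=\frac8{\pi^2}\sum_{i=1,3,5,\dots}\frac{\cos(i\pi x)}{i^2}.
\]
Also
\[
\E\cos\{\theta(T_E+T_I)\}=\frac{\rho\gamma(\rho\gamma-\theta^2)}{(\rho^2+\theta^2)(\gamma^2+\theta^2)} .
\]
Hence $D(-1)<0$, whereas $D>0$ on $[0,1]$. For $s\ge1$, $d_s$ is a linear combination of $e^{-\rho s}$ and $e^{-\gamma s}$, or of $e^{-\rho s}$ and $se^{-\rho s}$ if $\rho=\gamma$. So $(1-e^{-\rho}z)(1-e^{-\gamma}z)D(z)$ is a real polynomial of degree at most two. By the sign change its roots are real, and exactly one lies in $[-1,1]$, counting multiplicity. That root is in $(-1,0)$.
\end{proof}

The condition says that the reporting period is at most $\pi$ times the geometric mean of the two mean durations. More frequent reporting therefore does not remove the zero.

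For example, take fortnightly reports and mean durations of $8.5$ and $9.5$ days, close to the measles estimates in \cite{WWR}. The polynomial is approximately proportional to $0.1970+0.3840z+0.0414z^2$, so $z_1\approx-0.545$. For $n=10^6$ this gives $\tau_{z_1}=12$ fortnights, whereas the measles record in \cite{WWR} covers fifteen years.

A second data stream whose delay generating function does not vanish at $z_1$ gives $k=0$. It thus restores filtering at rate $n^{-1/2}$ for all time, which no increase in population size can do.

\subsection{Limitations and opportunities for further research}
The best-fitting models in \cite{WWR} also have random reporting probabilities. Suppose these are independent of the epidemic and lie in $[c_0,1-c_0]$. By convexity of $H^2$, Theorem \ref{thm:lik} then holds for the law of $Y+U$, with $\hat p$ averaged over $q$. The lower bounds of Theorem \ref{thm:filter} also hold, by conditioning on $q$. But that average is not explicit, and we do not claim Theorem \ref{thm:filter}(i) or Theorem \ref{thm:smc} in this case.

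Our constants deteriorate as importation vanishes, so the results do not cover small towns with fade-outs. When $k>0$, $J$ is large and the delay is unknown, the $kJ$-dimensional integral in \eqref{eq:L} remains to be computed. Zeros on the unit circle, and the sharpness of the exponent in Theorem \ref{thm:smc}, are also left open.

\appendix

\section{Proofs for Section \ref{sec:deconv}}

Assumption \ref{as:K} gives $\|A^s\|\le C\delta^s$, which we use throughout.

\begin{proof}[Proof of Lemma \ref{lem:W}]
The polynomial $\chi(z)=\det(I-zA)$ has no zero in the closed unit disc, and $\chi D$ is a column of real polynomials. Euclid's algorithm gives a real polynomial matrix $Q$, with constant nonzero determinant, such that $Q\chi D=\chi_1e_1$. Here $\chi_1$ is the greatest common divisor of the entries of $\chi D$. By Assumption \ref{as:circle}, $\chi_1=\Phi\chi_2$, where $\chi_2$ has no zero in the closed disc. Take $W=\mathrm{diag}(\chi/\chi_2,1,\dots,1)\,Q$.
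\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
Step 1 is block triangular with $T$ diagonal blocks $W_0$. Steps 2 and 3 are triangular with unit diagonal. This gives the bijection and its Jacobian.

If $y=o+Db$, then $\tilde y_t=e_1\sum_s\phi_sb_{t-s}$. With $u=u^*$, the algorithm therefore returns $b$ and zero residuals. Define $Ew$ and $Rw$ as the outputs for the input $(o+w,0)$. Then \eqref{eq:alg} follows by linearity. For any $r$, the preimage of $(\hat b,r)=(0,r)$ has $u=0$, so $R$ is surjective.

The coefficients $W_s$ decay geometrically. Read backwards in time, step 3 is a linear recurrence with characteristic roots $z_1,\dots,z_k$, all in the open disc. Its responses to its starting values and to its inputs therefore decay geometrically. This bounds $h$, and composing the two filters bounds $E$.
\end{proof}

\section{Proofs and supporting results for Section \ref{sec:results}}

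\subsection{Preliminaries}
Let $V_t^j=(B_t^j+U_t^j)/n$, with new independent uniform variables $U_t^j$ on $(0,1)$. In each unit let $M_t=X_t-A\bar X_t-n\alpha_t$. Then
\begin{equation}\label{eq:mart}
X_t-nx_t(B/n)=\sum_{s=1}^tA^{t-s}M_s,\qquad
\mathbf 1^\top X_t\le\delta\,\mathbf 1^\top X_{t-1}+Cn+\mathbf 1^\top M_t .
\end{equation}

\begin{lemma}\label{lem:bounds}
(a) If $b\ge0$ and $i$ is visible, then $x_t^i(b)\ge c$ and $\bar x_t^i(b)\ge c$. If $b_{1:t}$ is feasible, then also $x_t^1(b)\ge c$, and all entries of $x_t(b)$ and $\bar x_t(b)$ lie in $[0,C]$.

(b) In each unit, $\|M_t\|_2\le C\sqrt n$, $\|X_t\|_2\le Cn$, and
\begin{equation}\label{eq:l2}
\|X_t/n-x_t(V)\|_2+\|\bar X_t/n-\bar x_t(V)\|_2\le Cn^{-1/2}.
\end{equation}
The same holds with $B/n$ in place of $V$.
\end{lemma}

\begin{proof}
(a) The vector $A^se_1$ vanishes on visible compartments. Hence $x_t^i(b)\ge x_t^i(0)$ and $\bar x_t^i(b)\ge x_{t-1}^i(0)$. Take a path of length $s<m$ from 2 to $i$. All its compartments are visible. If $t>s$, immigration into 2 at time $t-s$ bounds $x_t^i(0)$ below. If $t\le s$, the initial mass $t$ steps back along the path does so. Feasibility makes all entries nonnegative. It follows that $x_t^1\ge\alpha_t^1$ and $\mathbf 1^\top x_t\le\delta\mathbf 1^\top x_{t-1}+C$.

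(b) Given the history up to $\bar X_t$, the vector $M_t$ is centred, with second moment at most $\mathbf 1^\top X_{t-1}+Cn$. Taking expectations in \eqref{eq:mart} gives $\E\mathbf 1^\top X_t\le Cn$, which bounds $M_t$. The other claims follow from \eqref{eq:mart}, Minkowski's inequality and $|V_t-B_t/n|\le1/n$.
\end{proof}

The next lemma is a form of the subadditivity inequality of \cite{Jayram,FHQR}.

\begin{lemma}\label{lem:chain}
Let $\xi_1,\dots,\xi_N$ be adapted to a filtration $(\mathcal F_i)$, with conditional densities $p_i$ given $\mathcal F_{i-1}$. Let $\mathbb Q$ be the law built from conditional densities $p'_i(\cdot\mid\xi_{<i})$. Let $\mathcal A_i$ be the event that $p'_s(\xi_s\mid\xi_{<s})>0$ for all $s<i$. Then
\[
H^2(\mathrm{Law}(\xi),\mathbb Q)\le10\sum_i\E\big[H^2(p_i,p'_i(\cdot\mid\xi_{<i}));\mathcal A_i\big].
\]
\end{lemma}

\begin{proof}
By convexity we may use the natural filtration. Put
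\[
Z_i=\prod_{s\le i}\sqrt{p'_s/p_s}\,(\xi_s),\qquad
a_i=\tfrac12H^2(p_i,p'_i),\qquad
a=\sum_i\E[a_i;\mathcal A_i].
\]
Then $\E[Z_i\mid\mathcal F_{i-1}]=Z_{i-1}(1-a_i)$, and $Z_i^2$ is a supermartingale. Let $S$ be the value of $Z$ when it first reaches $[2,\infty)$, or $Z_N$ if it never does. We have $1-\E S\le2a$ and $\E S^2\le1$, so $\E(S-1)^2\le4a$. Since $S\le2(S-1)^2$ when $S\ge2$,
\[
\E Z_N\ge\E S-\E[S;S\ge2]\ge1-10a .
\]
Finally, $H^2(\mathrm{Law}(\xi),\mathbb Q)=2-2\E Z_N$.
\end{proof}

\begin{lemma}\label{lem:bin}
Let $S\ge0$ be an integer and $U$ an independent uniform variable on $(0,1)$.

(a) Let $P$ have density $\psi^2$ on $(0,1)$, with $\psi\ge0$ continuously differentiable, and let $B\sim\mathrm{Bin}(S,P)$. Then $P'=(B+U)/(S+1)$ satisfies
\[
H^2(\mathrm{Law}(P'),\mathrm{Law}(P))\le C\|\psi'\|_2^2/(S+1).
\]

(b) For $q\in[c_0,1-c_0]$, the law of $\mathrm{Bin}(S,q)+U$ is within squared Hellinger distance $C/(S+1)$ of $\mathcal N(Sq,Sq(1-q))$.
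\end{lemma}

\begin{proof}
(a) Let $\E_0$ denote expectation when $P$ is uniform. Then $P'$ is also uniform. Under the actual law, $P'$ therefore has density $\E_0[\psi(P)^2\mid P'=\cdot\,]$. The conditional triangle inequality in $L^2$, followed by Cauchy--Schwarz, gives
\[
H^2\le\E_0\{\psi(P)-\psi(P')\}^2
\le\int_0^1\psi'(a)^2\,\E_0\big[|P-P'|;\ a\text{ lies between }P\text{ and }P'\big]\,da .
\]
Put $\sigma=(S+1)^{-1/2}$. We have $\E_0[|P'-P|^4\mid P]\le C\sigma^4$. Conditioning on $P=a'$ bounds the inner expectation by
\[
C\int_0^1\min\{\sigma,\ \sigma^4|a-a'|^{-3}\}\,da'\le C\sigma^2 .
\]

(b) This is standard; compare \cite{Carter}. We may assume $S$ is large. At standardised value $x$ with $|x|\le S^{1/6}$, Stirling's formula shows that the logarithm of the ratio of the two densities is $O((1+|x|^3)S^{-1/2})$. This region contributes $O(1/S)$. Both laws give mass $O(e^{-cS^{1/3}})$ to its complement.
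\end{proof}

We also use the following consequence of Bonis \cite[Theorem 1]{Bonis}. Let $S_N$ be a sum of $N$ independent copies of a centred vector with identity covariance and finite fourth moment. Then $S_N$ can be coupled with a standard normal $\omega$ so that
\begin{equation}\label{eq:bonis}
\E|S_N-\sqrt N\omega|^2\le C,
\end{equation}
where $C$ depends only on the dimension and a bound on the fourth moment.

\subsection{Comparison with the Gaussian model}

\begin{proposition}\label{prop:gauss}
For all $n,J,T\ge1$, $\ H^2\big(\mathrm{Law}(V,y),\mathrm{Law}(b,y^G)\big)\le CJT/n$.
\end{proposition}

\begin{proof}
\emph{Coupling.} In each unit write $M_t=\sum_{i=0}^mM_{t,i}$. Here $M_{t,0}$ is the centred immigration, and $M_{t,i}$ is the centred vector of destinations of the $\bar X_t^i$ individuals in compartment $i$. These vectors are independent given the history up to $V_t$.

Apply \eqref{eq:bonis} conditionally on this history, in the range of $\Xi_i$. This gives vectors $\omega_{t,i}$, independent and standard normal given the history, with
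\[
\|M_{t,i}-(\bar X_t^i\Xi_i)^{1/2}\omega_{t,i}\|_2\le C,\qquad
\|M_{t,0}-\mathrm{diag}(n\alpha_t)^{1/2}\omega_{t,0}\|_2\le C .
\]
For the second bound, a Poisson variable of mean at least one is a sum of identically distributed independent Poisson variables with mean in $[1/2,1]$. For smaller means the bound is trivial. We draw the $\omega_{t,i}$ from their conditional laws given the moves, so the later evolution of the model is unchanged.

Define $\zeta_t$ by \eqref{eq:lna} with $b=V$, on the event $\mathcal B_t$ that $V_{1:t}$ is feasible. On that event, for visible $i$ and $s\le t$,
\[
\big|(\bar X_s^i)^{1/2}-\{n\bar x_s^i(V)\}^{1/2}\big|\le Cn^{-1/2}|\bar X_s^i-n\bar x_s^i(V)| .
\]
The right side is independent of $\omega_{s,i}$ and is bounded in $L^2$ by \eqref{eq:l2}. For invisible $i$ we have $\Pi A^{t-s}M_{s,i}=0$. Hence \eqref{eq:mart} and Minkowski's inequality give
\begin{equation}\label{eq:strong}
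\big\|\mathbb I[\mathcal B_t]\ \Pi\{X_t/n-x_t(V)-n^{-1/2}\zeta_t\}\big\|_2\le C/n .
\end{equation}

Now apply Lemma \ref{lem:chain} to the blocks $V_1,\omega_1,y_1,V_2,\omega_2,y_2,\dots$, each containing all units. The reference law is the Gaussian model, with its kernels defined arbitrarily after an infeasible history. On the events $\mathcal A_i$, the infections seen so far are feasible. The blocks $\omega_t$ contribute zero. Within each other block, the units are conditionally independent under both laws.

\emph{Infections.} Put $s=x_{t-1}^{j,1}(V)\ge c$ and $s'=(X_{t-1}^{j,1}+1)/n$. By Lemma \ref{lem:bin}(a), the conditional law of $V_t^j$ is within squared distance $C/(ns')$ of the law of $s'P$, where $P\sim g_t^j(\cdot\mid X_{t-1}/n)$. The reference law is that of $sP$, where $P\sim g_t^j(\cdot\mid x_{t-1}(V))$.

The derivative of $s^{-1/2}\psi(\cdot/s,x)$ with respect to $\log s$ has $L^2$ norm at most $1/2+C_0$. The derivatives in $x$ are bounded by Assumption \ref{as:noise}. If $|s'-s|>c/2$ we use $H^2\le2$ instead. The squared distance between the two kernels is therefore at most
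\[
C\Big\{\frac1n+|s'-s|^2+\Big(\sum_l\beta_{jl}\,|X_{t-1}^l/n-x_{t-1}^l(V)|\Big)^2\Big\}.
\]
By \eqref{eq:l2} and the bound on $\|(\beta_{jl})\|$, the expected sum over $j$ is at most $CJ/n$.

\emph{Reports.} For one observed coordinate, write $S=X_t^{j,i}$, $x=x_t^{j,i}(V)\ge c$ and $\zeta=\zeta_t^{j,i}$. By Lemma \ref{lem:bin}(b), the conditional law of $y_t^{j,i}$ is within squared distance $C/(S+1)$ of $\mathcal N(S/n,\,S(1-q)/(qn^2))$. The reference law is $\mathcal N(x+n^{-1/2}\zeta,\,x(1-q)/(qn))$. Compare these two normal laws, using $H^2\le2$ if $|S/n-x|>c/2$. The squared distance between the kernels is at most
\[
C\big\{n^{-1}+|S/n-x|^2+n|S/n-x-n^{-1/2}\zeta|^2\big\}.
\]
By \eqref{eq:l2} and \eqref{eq:strong}, its expectation on $\mathcal B_t$ is at most $C/n$.

Sum over all blocks and then discard the variables $\omega_t$.
\end{proof}

\subsection{Shifts and shears}
In \eqref{eq:lna}, absorb the factors $(\bar x_t^i)^{1/2}$ and $(x_t^i)^{1/2}$ into the normal variables. The Gaussian model becomes
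\[
y^G=o+Db+n^{-1/2}\Psi\varepsilon,
\]
where $(b,\varepsilon)$ has density
\[
G(b,\varepsilon)=f(b)\,\varphi_b(\varepsilon),\qquad
\varphi_b(\varepsilon)=\prod_a\mathcal N(\varepsilon_a;0,\Lambda_a(b)).
\]
The vector $\varepsilon$ has at most $CJT$ coordinates. Each variance $\Lambda_a(b)$ is either $1$ or a visible entry of some $x_t(b)$ or $\bar x_t(b)$, so it lies in $[c,C]$ for feasible $b$. The map $\Lambda$ is affine, and its linear part $\Lambda'$ has norm at most $C$.

The matrix $\Psi$ does not depend on $b$ and has norm at most $C$. It has a right inverse $\Psi^+$ of norm at most $C$, obtained by using only the reporting-noise coordinates. Write $\omega_a=\varepsilon_a/\sqrt{\Lambda_a(b)}$. These variables are independent and standard normal given $b$.

\begin{lemma}\label{lem:shear}
Let $\xi$ have a density $Q$ whose square root is continuously differentiable. Let $\Theta$ be either a constant vector field or a linear map with $\Theta^2=0$. Then
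\[
H\big(\mathrm{Law}(\xi+\Theta(\xi)),Q\big)\le\|\Theta\cdot\nabla\sqrt Q\|_2 .
\]
\end{lemma}

\begin{proof}
The maps $x\mapsto x-s\Theta(x)$ preserve Lebesgue measure and leave $\Theta$ unchanged. The new density is $Q(x-\Theta(x))$, and
\[
\sqrt Q(x-\Theta(x))-\sqrt Q(x)=-\int_0^1(\Theta\cdot\nabla\sqrt Q)(x-s\Theta(x))\,ds .
\]
Apply Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:fisher}
The functions $\sqrt f$ and $\sqrt G$ are continuously differentiable. For constant vectors $h$ and $h'$,
\[
\|h\cdot\nabla\sqrt f\|_2\le C|h|,\qquad
\|(h,h')\cdot\nabla\sqrt G\|_2\le C(|h|+|h'|).
\]
In particular, $\|\nabla\sqrt f\|_2^2\le CJT$.
\end{lemma}

\begin{proof}
On a neighbourhood of the feasible set, all $s_t^j$ and $\Lambda_a$ are positive. There $\sqrt f$ is the product of the continuously differentiable factors
\[
\chi_t^j=(s_t^j)^{-1/2}\,\psi_t^j(b_t^j/s_t^j,\,x_{t-1}(b)),
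\]
and this product vanishes at infeasible points. This proves the first claim.

Expand $h\cdot\nabla\sqrt f$ by the product rule. We have $\int(\chi_t^j)^2\,db_t^j=1$, and hence $\int\chi_t^j\,(h\cdot\nabla\chi_t^j)\,db_t^j=0$. Integrating backwards in time shows that the terms of the expansion are orthogonal. Let $\dot x=x(h)-x(0)$, so that $|\dot x|\le C|h|$. By Assumption \ref{as:noise}, the term indexed by $(t,j)$ has norm at most
\[
C\Big(|h_t^j|+|\dot x_{t-1}^j|+\sum_l\beta_{jl}|\dot x_{t-1}^l|\Big).
\]
Squaring and summing gives the bound for $f$. Finally,
\begin{equation}\label{eq:score}
(h,h')\cdot\nabla\sqrt G=\sqrt{\varphi_b}\ h\cdot\nabla\sqrt f
+\sqrt G\sum_a\Big\{\frac{(\Lambda'h)_a}{4\Lambda_a}(\omega_a^2-1)-\frac{h'_a\omega_a}{2\sqrt{\Lambda_a}}\Big\}.
\end{equation}
The summands are independent and centred given $b$, which gives the bound for $G$.
\end{proof}

\subsection{Accuracy of the likelihood}

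\begin{proof}[Proof of Theorem \ref{thm:lik}]
By Proposition \ref{prop:gauss}, it suffices to treat $y^G$. Let $E$ and $R$ act unit by unit, keeping only rows $1,\dots,T$ of $E$. Then $\|E\|\le C$. Let $u^*$ consist of the last $k$ entries of $b$ in each unit. By \eqref{eq:alg}, Algorithm 1 maps $(y^G,u^*)$ to
\[
\hat b=b+n^{-1/2}E\Psi\varepsilon,\qquad r=n^{-1/2}R\Psi\varepsilon .
\]
Apply Lemma \ref{lem:shear} to $G$ with $\Theta(b,\varepsilon)=(n^{-1/2}E\Psi\varepsilon,0)$. The identity \eqref{eq:score} holds pointwise, so we can use it with this direction.

Integrating first over $\varepsilon$, the first term of \eqref{eq:score} has squared norm at most
\[
Cn^{-1}\|\nabla\sqrt f\|_2^2\le CJT/n .
\]
The second term is
\[
\frac{\sqrt G}{4\sqrt n}\sum_{a,a'}F_{aa'}(\omega_a^2-1)\omega_{a'},\qquad
F=\mathrm{diag}(\Lambda)^{-1}\Lambda'E\Psi\,\mathrm{diag}(\Lambda)^{1/2}.
\]
The matrix $F$ depends only on $b$, and $\|F\|\le C$. Thus $\sum_{a,a'}F_{aa'}^2\le CJT$. The variables $(\omega_a^2-1)\omega_{a'}$ are orthogonal for distinct ordered pairs $(a,a')$. Their second moments are $2$ if $a\ne a'$ and $10$ if $a=a'$. So the second term also has squared norm at most $CJT/n$.

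It follows that the law of $(\hat b,\varepsilon)$ is within squared distance $CJT/n$ of $G$. Since $r$ is a function of $\varepsilon$, the law of $(\hat b,r)$ is within the same distance of the density
\[
f(\hat b)\prod_j\mathcal N(r^j;0,\Gamma^j(\hat b)/n).
\]
The bijection of Lemma \ref{lem:alg} transforms this density into $\cL(y,u)$. Integrating out $u$ proves the first claim. The expectation in the second claim is the Hellinger integral restricted to the support of $y$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bayes}]
At each parameter value, $p(Y)$ and $\hat p$ are densities for $Y+U$, and their total variation distance tends to zero. By dominated convergence, so does the distance between the two joint laws of parameter and data. The expected distance between the posteriors is at most twice the latter distance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plug}]
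We may assume $JT\le n$. By Theorem \ref{thm:lik}, we may also let $(y,u)$ have density $\cL(y,u)$. Then $b:=\hat b(y,u)$ has density $f$ and terminal entries $u$, and $\hat b(y,0)=b-h(u)$.

Choose $C_1$ so that $L\ge k$ and $\rho_0^L\le1/n$. Define $\Theta(b)_t=-h_t(u)$ for $t\le T-L$, and $\Theta(b)_t=0$ for later $t$. Then $\Theta$ is linear and $\Theta^2=0$. On the feasible set, $|\Theta(b)|^2\le CJ\rho_0^{2L}\le C/n$. By Lemmas \ref{lem:shear} and \ref{lem:fisher}, the law of $b+\Theta(b)$ is within squared distance $CJT/n$ of $f$. Keeping the first $T-L$ steps proves the first claim.

The converse follows from Proposition \ref{prop:gauss}, since the law of $y^G$ given $b$ does not involve $g$.
\end{proof}

\subsection{Filtering and smoothing}
Let $y^\circ$ have entries $Y_t^{j,i}/(nq_t^{j,i})$.

\begin{proof}[Proof of Theorem \ref{thm:filter}(i)]
Work in unit $j$ and put $b=B/n$. By Lemma \ref{lem:bounds} and binomial reporting, $\|b_s\|_2\le C$ and $y^\circ=o+Db+w$, with $\|w_s\|_2\le Cn^{-1/2}$ for each $s$. If $T-t<\ell$, use the estimator zero.

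Otherwise run Algorithm 1 on $(y^\circ,0)$. By Lemma \ref{lem:alg},
\[
\hat b_s=b_s+(Ew)_s-h_s(u^*),\qquad \|(Ew)_s\|_2\le Cn^{-1/2}.
\]
On the indices $1-k\le s\le T-\ell$, the sequence $h(u^*)$ solves a backward recurrence of order $k-\ell=|\cZ|$, whose characteristic roots are the simple zeros in $\cZ$. Hence
\[
h_s(u^*)=\sum_{z\in\cZ}a_zz^{T-s},\qquad \|a_z\|_2\le C .
\]
Now $b_s=0$ for $s=0,-1,\dots,1-|\cZ|$. The values $-\hat b_s$ at these indices therefore form a Vandermonde system for the numbers $a_zz^T$, with errors of order $n^{-1/2}$ in $L^2$. Solving it gives $\hat a_z$ with $\|\hat a_z-a_z\|_2\le Cn^{-1/2}|z|^{-T}$. Use the estimator
\[
\hat b_t+\mathrm{Re}\sum_{z\in\cZ:\ |z|^T\ge n^{-1/2}}\hat a_zz^{T-t}.
\]
An included zero contributes error at most $Cn^{-1/2}|z|^{-t}$, and an omitted zero at most $C|z|^{T-t}$. In each case this is the smaller of the two terms in $\varrho_n$.
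\end{proof}

For the lower bounds, note that the shift $(b,\varepsilon)\mapsto(b+h,\ \varepsilon-\sqrt n\,\Psi^+Dh)$ leaves $y^G$ unchanged. By Lemmas \ref{lem:shear} and \ref{lem:fisher},
\begin{equation}\label{eq:shift}
H\big(\mathrm{Law}(b+h,y^G),\mathrm{Law}(b,y^G)\big)\le C\big(|h|+\sqrt n\,|Dh|\big).
\end{equation}
Let $z\in\cZ$, and take $h_s=z^{T-s}$ in one unit. Since $D(z)=0$,
\[
(Dh)_t=z^{T-t}\sum_{s<t}d_sz^s=-z^T\sum_{s\ge t}d_sz^{s-t}.
\]
As $|d_s|\le C\delta^s$, this sequence satisfies
\begin{equation}\label{eq:null}
|h|\le C,\qquad |Dh|\le C|z|^T .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:filter}(ii)]
Consider the following directions in unit $j$:
\begin{itemize}
\item $h=n^{-1/2}e_t$;
\item $h=e_t$ if $T-t<\ell$, in which case $Dh=0$;
\item $h_s=\min\{1,n^{-1/2}|z|^{-T}\}\,\mathrm{Re}(az^{T-s})$, where $z\in\cZ$, $|a|=1$ and $az^{T-t}>0$.
\end{itemize}
By \eqref{eq:null}, each has $|h|+\sqrt n|Dh|\le C$. One of them has $h_t\ge\varrho_n(t,T)/2$. Multiply it by a small constant so that the right side of \eqref{eq:shift} is at most $1/10$.

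An estimator is a function $\vartheta$ of $y$, which we extend arbitrarily to all real arguments. The events
\[
\{|\vartheta(y^G)-b_t^j|<h_t/2\}\quad\text{and}\quad\{|\vartheta(y^G)-b_t^j-h_t|<h_t/2\}
\]
are disjoint, and their probabilities differ by at most $1/10$. The first therefore has probability at most $0.55$. If $JT\le cn$ with $c$ small, Proposition \ref{prop:gauss} gives
\[
\PP(|\vartheta(y)-V_t^j|\ge h_t/2)\ge1/3 .
\]
The same condition forces $n$ to be large, so that $|V_t^j-B_t^j/n|\le1/n\le h_t/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filter}(iii)]
Condition on the whole history up to time $t_0=T-\tau_z$. We claim that, with probability at least $1-CJ/n$, the state $X_{t_0}/n$ satisfies the initial conditions of Assumption \ref{as:size} with different fixed constants. This is clear if $t_0=0$. Otherwise it follows from Chebyshev's inequality in each unit: Lemma \ref{lem:bounds} bounds the visible entries below, the latest Poisson immigration bounds the susceptibles below, and \eqref{eq:mart} bounds the total above.

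On this event, apply (ii) to the remaining $\tau_z$ steps. Since $|z|^{\tau_z}\le n^{-1/2}$, we have $\varrho_n(\tau_z-L,\tau_z)\ge|z|^L$. The error is thus at least $c|z|^L$ with probability at least $(1-CJ/n)/3\ge1/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
Suppose that $\cZ$ is empty and $L\ge\ell$. Part (i) estimates every $B_t/n$ with $t\le T-L$ to within $Cn^{-1/2}$ in $L^2$. Insert these estimates in \eqref{eq:lin} and use Lemma \ref{lem:bounds}(b).

Conversely, $X_t-AX_{t-1}-n\alpha_t=AvB_t+M_t$, and $Av\ne0$ because $D$ is not identically zero. Uniformly consistent estimates of the states at lag $L$ would therefore give uniformly consistent estimates of $B_{T-L}/n$. This contradicts (iii) if $\cZ$ is nonempty. It contradicts (ii), with $T=L+1$, if $L<\ell$.
\end{proof}

\subsection{Sequential Monte Carlo}

\begin{proof}[Proof of Theorem \ref{thm:smc}]
Constants may now depend on $J,\nu,\kappa'$. We may take $L=\lfloor\nu\log n\rfloor$, since increasing $L$ weakens condition (b). Let $\cZ'$ be the set of zeros that contribute a positive term to $\kappa(\nu)$, and let $k'=|\cZ'|$. Choose $\eta\in(0,1/8)$ with
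\[
\kappa'+2\eta Jk'<J\kappa(\nu),
\]
and put $\Delta=n^{-1/2+2\eta}$. For a sufficiently large constant $C_3$, call a path \emph{compatible} if, in all units and at all times,
\[
|b'_t|\le C_3,\qquad |y_t^\circ-o_t-(Db')_t|\le C_3\Delta .
\]

\emph{Step 1: incompatible paths have negligible mass.}
While the population of a unit is at most $Cn$, Bernstein's inequality applies to each entry of $M_t$ and to each $Y_t^i-q_t^iX_t^i$. Each exceeds $n\Delta$ in absolute value with conditional probability at most $2e^{-cn^{4\eta}}$. Until one does, \eqref{eq:mart} keeps the population below $Cn$. Hence, outside an event of probability
\[
\delta_n:=CTe^{-cn^{4\eta}},
\]
the true path is compatible and all entries of $Y$ are at most $C_4n$. For the exact target, the mass of incompatible paths is the joint probability of incompatibility and the given data. It is therefore at most $\delta_n$.

For the PAL target, suppose that all entries of $Y$ are at most $C_4n$. If all $|Y_t^{j,i}-\mu_t^{j,i}|\le n\Delta$, then \eqref{eq:pal} gives $\mathbf 1^\top\bar\lambda_t\le Cn$ and $|\lambda_t-nx_t(b')|\le Cn\Delta$. The path is then compatible. Otherwise, one factor of its weight satisfies
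\[
\mathrm{Pois}(Y;\mu)\le e^{-(\sqrt Y-\sqrt\mu)^2}\le e^{-cn^{4\eta}},
\]
and the others are at most one. So the incompatible mass is again at most $\delta_n$, after adjusting constants.

\emph{Step 2: a compatible path requires an accurate early guess.}
Let $t_0=k+\max_{z\in\cZ}\tau_z$ and $T_0=t_0+L$. Choose $C_2$ so that $T\ge T_0$ and $\rho_0^{T-t_0}\le\Delta$. By Lemma \ref{lem:alg}, every compatible path satisfies
\[
|b'_t-\hat b_t(y^\circ,0)|\le C(\Delta+\rho_0^{T-t})\le C\Delta\qquad(t\le t_0).
\]
Suppose that the true path and some returned path are both compatible. By condition (b), the vector
\[
(V_t^j:\ t_0-k'<t\le t_0,\ j\in[J])
\]
then lies within $C\Delta$ of one of $N$ points. These points are determined by $Y_{1:T_0}$ and the sampler's randomness. Let $\mathcal H$ be the event that the vector lies this close to one of them.

\emph{Step 3: $\PP(\mathcal H)\to0$.}
Fix the sampler's randomness; the bounds below are uniform in it. Since $T_0=O(\log n)$, Proposition \ref{prop:gauss} lets us work in the Gaussian model with horizon $T_0$, with $b$ in place of $V$.

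Let $a=(a_z^j)_{z\in\cZ',\,j\in[J]}$ satisfy $a_{\bar z}^j=\overline{a_z^j}$. Such arrays form a real vector space of dimension $Jk'$. Put
\[
h_t^j[a]=\sum_{z\in\cZ'}a_z^jz^{T_0-t},
\]
and let $\mathcal H_a$ be the event $\mathcal H$ with $b+h[a]$ in place of $b$ and the data unchanged. Since $\sqrt n|z|^{T_0}\le1$, \eqref{eq:shift} and \eqref{eq:null} give
\[
\PP(\mathcal H)\le\PP(\mathcal H_a)+C|a| .
\]

The entries of $h[a]$ at times $t_0-k'+1,\dots,t_0$ are a fixed invertible Vandermonde transform of $(a_z^jz^L)$. For each outcome, the set of $a$ for which $\mathcal H_a$ occurs therefore has volume at most
\[
CN\prod_{z\in\cZ'}\big(\Delta|z|^{-L}\big)^J\le Cn^{\kappa'-J\kappa(\nu)+2\eta Jk'}\longrightarrow0 .
\]
Average over $a$ in the ball of fixed radius $r_0$ about the origin. By Fubini's theorem, $\limsup_n\PP(\mathcal H)\le Cr_0$. Now let $r_0\to0$.

\emph{Step 4: conclusion.}
With probability tending to one, no returned path is compatible. Then $\hat Z$ is the total weight of incompatible paths. By Step 1, condition (a) and Markov's inequality, this weight is at most $e^{-n^{3\eta}}$ with probability tending to one.

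There are at most $(C_4n+1)^{m'JT}$ data sets with entries bounded by $C_4n$. Since $T\le n^\eta$, those with $p(Y)<e^{-n^{2\eta}}$ have total probability tending to zero. Hence, with probability tending to one,
\[
\hat Z/p(Y)\le\exp(-n^{3\eta}+n^{2\eta})\le\exp(-n^\eta).\qedhere
\]
\end{proof}

\end{document}
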